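# One Extra Mind Change of Bounded Size: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the main theorem of Case, Jain and Sharma on inductive inference with conjectures of restricted size. For each $i$, some class of computable functions can be learned with $i+1$ mind changes and no anomalies by a *severely parsimonious*, *non-revolutionary* machine. Yet the class cannot be learned with $i$ mind changes, even if size is unrestricted and finitely many anomalies are tolerated.

The original proof forces mind changes one after another inside a specially built programming system. The present proof takes, for each machine, one finite segment on which it has used up its conjectures. The segment begins with the least index of that machine, which yields parsimony. The argument works directly in any acceptable programming system and relies only on the s-m-n theorem and padding.

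## 1 Introduction

A learning machine, in the sense of Gold [9], reads the values of a computable function and conjectures programs for it. It succeeds if its conjectures settle on a correct program. Case and Smith [5] showed that machines allowed $i+1$ mind changes learn classes that machines allowed only $i$ cannot, even when the final programs of the latter may make finitely many errors.

Freivalds [7] required the final program to be within a recursive function of minimal size; see [6, 1] for later developments. To model science without paradigm shifts, Case, Jain and Sharma [4] restricted the size of *every* conjecture. A *severely parsimonious* machine keeps all its conjectures within a recursive function of the least program for the target. A *non-revolutionary* machine keeps its largest conjecture within a recursive function of its smallest. Their main result [4, Theorems 26 and 35] is that the separation of Case and Smith survives when the machine with the extra mind change must obey either restriction.

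The proof in [4] is the only earlier one known to us. It builds a new acceptable programming system in which $j+2$ groups of $2i+3$ programs are reserved for the $j$-th machine. In each group, a loop of up to $i+1$ rounds forces successive mind changes. Invariants on the shape of the resulting functions allow a learner to follow the loop, and three cases show that the $j$-th machine fails. A counting argument then selects a group whose functions have no small programs. Finally, the result is transferred to the original programming system.

Two observations make this machinery unnecessary.

First, *mind changes need not be forced in succession*. Take a segment on which the opposing machine issues as many programs as possible, counting only up to $i+1$. On extensions of that segment it can issue no new program without exceeding its allowance. Our learner finds the segment by approximating the maximum from below, at a cost of at most $i+1$ mind changes. The segments it tries along the way need not extend one another or agree with the data, so there are no invariants to maintain.

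Second, *the least index of the opposing machine supplies the size bound*. If $f(0)$ is that index, then any program for $f$ can be converted into an index for the machine. Hence no program for $f$ can be very small.

The ingredients have precedents. From [4] we retain the use of eventually constant functions whose value at $0$ names the opponent and determines a finite range for the learner's conjectures. The extremal segment is a relative of the locking and stabilizing sequences of Blum and Blum [2] and Fulk [8]. Approximating a bounded count from below is a standard device, going back at least to Putnam's $k$-trial predicates [11]. The incompressibility of minimal indices is also known: Blum [3] showed that they form an immune set, and the two-line argument used below appears in Teutsch and Zimand [13, Lemma 8]. The contribution here is the proof obtained by combining these ideas.

Section 2 fixes the definitions, Section 3 contains the proof, and Section 4 mentions a remaining question.

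## 2 Notation and Preliminaries

We write $N$ for $\{0,1,2,\dots\}$ and $\mathcal R$ for the set of total computable functions from $N$ to $N$. For $a\in N$, the notation $\eta=^a f$ means that the partial function $\eta$ is undefined or different from $f$ on at most $a$ arguments. With $a=*$, it means that this happens on finitely many arguments, and we then call $\eta$ a *finite variant* of $f$.

Fix any acceptable programming system $\varphi$. Let $\mathrm{MinProg}(f)$ be the least $e$ with $\varphi_e=f$, and let
$$\mathrm{MIN}=\{j\mid(\forall e<j)[\varphi_e\neq\varphi_j]\}.$$
As in [4], the size of a program is its index. Other size measures are treated in Remark 6.

We use two textbook facts about acceptable systems [10, 12].

- *The s-m-n theorem.* For each partial recursive $\theta(\vec y,x)$ there is a recursive $p$ such that $\varphi_{p(\vec y)}(x)=\theta(\vec y,x)$ for all $\vec y,x$.
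- *Padding.* From $e$ and $m$ one can compute an $e'\ge m$ with $\varphi_{e'}=\varphi_e$.

### 2.1 Identification with Bounded Mind Changes

A *segment* is a finite sequence $\sigma$ of natural numbers, and $|\sigma|$ is its length. We write $f[n]$ for the segment $(f(0),\dots,f(n-1))$. The function $\sigma k^\infty\in\mathcal R$ agrees with $\sigma$ below $|\sigma|$ and equals $k$ elsewhere.

A *learning machine* is a computable map from segments to $N\cup\{?\}$, where "?" stands for no conjecture. We allow machines to be partial. This only strengthens the negative half of the theorem, and the machine built for the positive half is total.

Identify both the set of segments and $N\cup\{?\}$ with $N$ by computable bijections, and let $\mathbf M_j$ be $\varphi_j$ viewed as a machine. Then *every machine is $\mathbf M_j$ for some $j\in\mathrm{MIN}$*.

Let $\mathrm{ProgSet}(\mathbf M,f)$ be the set of programs that $\mathbf M$ outputs on initial segments of $f$. Define $\mathrm{ProgSet}(\mathbf M,\sigma)$ likewise, counting $\sigma$ as an initial segment of itself.

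**Definition 1** [9, 2, 5] Let $a\in N\cup\{*\}$ and $b\in N$.

(a) A *mind change* of $\mathbf M$ on $f$ is an $n$ with $?\neq\mathbf M(f[n])\neq\mathbf M(f[n+1])$.

(b) $\mathbf M$ *$\mathbf{Ex}^a_b$-identifies* $\mathcal S\subseteq\mathcal R$ if, for each $f\in\mathcal S$, the outputs $\mathbf M(f[n])$ are all defined and converge, with at most $b$ mind changes, to some $q$ with $\varphi_q=^a f$.

(c) $\mathbf{Ex}^a_b$ consists of the classes that some machine $\mathbf{Ex}^a_b$-identifies.

### 2.2 Restrictions on Hypothesis Size

**Definition 2** [4]

(a) $\mathbf M$ is *severely parsimonious on* $\mathcal S$ if, for some recursive $g$, we have $q\le g(\mathrm{MinProg}(f))$ whenever $f\in\mathcal S$ and $q\in\mathrm{ProgSet}(\mathbf M,f)$.

(b) $\mathbf M$ is *non-revolutionary* if, for some recursive $g$, we have $\max(\mathrm{ProgSet}(\mathbf M,f))\le g(\min(\mathrm{ProgSet}(\mathbf M,f)))$ for every $f\in\mathcal R$ on which $\mathbf M$ makes a conjecture.

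**Definition 3** [4] A class $\mathcal S$ belongs to $\mathbf{SpEx}^a_b$ if it is $\mathbf{Ex}^a_b$-identified by a machine that is severely parsimonious on $\mathcal S$. It belongs to $\mathbf{NrEx}^a_b$ if it is $\mathbf{Ex}^a_b$-identified by a non-revolutionary machine.

## 3 Mind Changes and Hypothesis Size

The following statement comprises Theorems 26 and 35 of [4]. As there, one class and one machine serve for both restrictions.

**Theorem 4** *For every $i\in N$,*
$$(\mathbf{SpEx}^0_{i+1}\cap\mathbf{NrEx}^0_{i+1})-\mathbf{Ex}^*_i\neq\emptyset .$$

PROOF. Fix $i$. We define a class $\mathcal C\subseteq\mathcal R$, a total machine $\mathbf L$, and recursive functions $h$ and $s$ with the following properties.

- **(A)** There is no machine $\mathbf M$ such that, for every $f\in\mathcal C$, the set $\mathrm{ProgSet}(\mathbf M,f)$ has at most $i+1$ elements and contains a program for a finite variant of $f$.
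- **(B)** $\mathbf L$ $\mathbf{Ex}^0_{i+1}$-identifies $\mathcal C$.
- **(C)** If $f\in\mathcal R$ and $q,e\in\mathrm{ProgSet}(\mathbf L,f)$, then $q\le h(e)$.
- **(D)** If $f\in\mathcal C$, $q\in\mathrm{ProgSet}(\mathbf L,f)$ and $\varphi_e=f$, then $q\le h(s(e))$.

These suffice. A machine that $\mathbf{Ex}^*_i$-identifies $f$ outputs at most $i+1$ programs on it, so (A) gives $\mathcal C\notin\mathbf{Ex}^*_i$. By (C) and (D), the machine in (B) is non-revolutionary and is severely parsimonious on $\mathcal C$.

*The class.* For $j,r\in N$, the set of nonempty segments $\sigma$ satisfying
$$\sigma(0)=j\quad\text{and}\quad\mathrm{card}(\mathrm{ProgSet}(\mathbf M_j,\sigma))\ge r$$
is r.e., uniformly in $j$ and $r$. Let $\sigma_{j,r}$ be the first segment enumerated into it, and leave $\sigma_{j,r}$ undefined if the set is empty. The map $(j,r)\mapsto\sigma_{j,r}$ is partial recursive, and $\sigma_{j,0}$ is always defined.

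Let $r_j$ be the largest $r\le i+1$ for which $\sigma_{j,r}$ is defined. (We do not need to compute $r_j$.) Put
$$f_{j,k}=\sigma_{j,r_j}k^\infty,\qquad \mathcal C=\{f_{j,k}\mid j\in\mathrm{MIN}\ \wedge\ k\le i+1\}.$$

*Property (A).* Suppose there is such a machine, and write it as $\mathbf M_j$ with $j\in\mathrm{MIN}$. Let $P=\mathrm{ProgSet}(\mathbf M_j,\sigma_{j,r_j})$.

Fix $k\le i+1$. The set $\mathrm{ProgSet}(\mathbf M_j,f_{j,k})$ includes $P$ and has some cardinality $r\le i+1$. All its elements appear on some nonempty initial segment of $f_{j,k}$, so $\sigma_{j,r}$ is defined. Hence $r\le r_j\le\mathrm{card}(P)$, which forces $\mathrm{ProgSet}(\mathbf M_j,f_{j,k})=P$.

Thus $P$ has at most $i+1$ elements, yet contains a program for a finite variant of each of the $i+2$ functions $f_{j,0},\dots,f_{j,i+1}$. This is impossible, because any two of these functions differ on infinitely many arguments.

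*The machine.* By s-m-n and padding, there is a recursive $p$ such that $p(j,r,k)\ge j$ for all $j,r,k$, and
$$\varphi_{p(j,r,k)}=\sigma_{j,r}k^\infty\quad\text{whenever }\sigma_{j,r}\text{ is defined.}$$
The program $p(j,r,k)$ searches for $\sigma_{j,r}$ itself, so $p$ is total whether or not the search succeeds. Let $\mathbf L$ output ? on the empty segment.

**begin** {Definition of $\mathbf L(f[n])$, for $n>0$}

1. Let $j=f(0)$. Call $r\le i+1$ *ready* if the computation of $\sigma_{j,r}$ halts within $n$ steps and $|\sigma_{j,r}|<n$.
2. If no $r$ is ready, output ?.
3. Otherwise take the largest ready $r$, let $k=\min(\{f(|\sigma_{j,r}|),\,i+1\})$, and output $p(j,r,k)$.

**end**

*Property (B).* Fix $f$, and let $j=f(0)$. A number $r\le i+1$ becomes ready just in case $\sigma_{j,r}$ is defined, and it then stays ready. So the number chosen in Step 3 is nondecreasing in $n$ and converges to $r_j$. It changes at most $i+1$ times.

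For fixed $f$, the output in Step 3 depends only on $r$. Hence $\mathbf L$ makes at most $i+1$ mind changes. On $f_{j,k}\in\mathcal C$, its final output is $p(j,r_j,k)$, which is a program for $f_{j,k}$.

*Property (C).* Let
$$h(m)=\max(\{p(j,r,k)\mid j\le m\ \wedge\ r,k\le i+1\}).$$
This function is recursive and nondecreasing. Every conjecture of $\mathbf L$ on any $f$ lies between $f(0)$ and $h(f(0))$. For any two such conjectures $q$ and $e$, we therefore have $q\le h(f(0))\le h(e)$.

*Property (D).* By s-m-n, there is a recursive $s$ such that $\varphi_{s(e)}=\varphi_{\varphi_e(0)}$ whenever $\varphi_e(0)$ is defined. Suppose $\varphi_e=f\in\mathcal C$. Then $\varphi_{s(e)}=\varphi_{f(0)}$ and $f(0)\in\mathrm{MIN}$, so $f(0)\le s(e)$. Every conjecture $q$ of $\mathbf L$ on $f$ therefore satisfies $q\le h(f(0))\le h(s(e))$. ∎

Property (A) says more than the theorem requires. The opposing machine may switch among its $i+1$ programs forever, and need never indicate which one is nearly correct.

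Since $\mathbf{SpEx}^a_i$ and $\mathbf{NrEx}^a_i$ are contained in $\mathbf{Ex}^*_i$, the mind change hierarchies follow.

**Corollary 5** [4] *For all $a\in N\cup\{*\}$ and $i\in N$, the inclusions $\mathbf{SpEx}^a_i\subseteq\mathbf{SpEx}^a_{i+1}$ and $\mathbf{NrEx}^a_i\subseteq\mathbf{NrEx}^a_{i+1}$ are proper.*

**Remark 6** The same $\mathcal C$ and $\mathbf L$ work for every size measure in the sense of Blum [3]. Such a measure is a recursive function $\mathrm{size}$ for which the programs of size $m$ form a finite set whose complete list is computable from $m$. Given a recursive $g$, put
$$g'(m)=\max(\{0\}\cup\{\mathrm{size}(q)\mid(\exists e)[\mathrm{size}(e)=m\ \wedge\ q\le g(e)]\}).$$
Then $g'$ is recursive, and $q\le g(e)$ implies $\mathrm{size}(q)\le g'(\mathrm{size}(e))$. Apply this to (C) with $e$ a conjecture of least size, and to (D) with $e$ a program for $f$ of least size.

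## 4 Future Work

The extremal segment exists because the opponent's supply of conjectures is bounded in advance. The argument therefore does not directly cover [4, Theorem 37], where non-revolutionary learners defeat nearly minimal learners that have no bound on their mind changes. It would be of interest to find an equally short proof of that result.
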